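\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{model}[theorem]{Model}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\half}{\tfrac{1}{2}}
\DeclareMathOperator{\trace}{Tr}

\title{A Simple Proof of Proper Weighting for Particle Flow Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A particle flow carries samples from a prior towards a posterior by means of a stochastic differential equation. Bunch and Godsill gave a companion equation for importance weights which correct the error made by an inexact flow. The usual justifications of such weights either invert the flow or identify the solution of a Fokker-Planck equation. In this paper we give a short proof which does neither. We average the solution over a small ball of starting points. The resulting map is smooth but need not be invertible, so we apply Lax's form of the change of variables formula, which requires no inverse, and then shrink the ball. The argument covers all differentiable Lipschitz coefficients, including degenerate and state-dependent diffusions, and holds conditionally on the Brownian path. Without a global condition the theorem is false, and the same argument gives the inequality which remains. We also recover the small step limit of the Gaussian flow sampler.
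\end{abstract}

\section{Introduction}

An importance sampler represents a posterior distribution by weighted draws from some other distribution. It performs badly when the two are far apart, as the prior and posterior often are after an informative observation. Particle flow methods \citep{Daum2008,Reich2011} respond by moving each prior sample towards the posterior over an interval of \emph{pseudo-time}. The exact dynamics are seldom available, so the particles generally arrive with the wrong distribution.

\citet{Bunch2014} proposed to correct this with a weight which evolves alongside each particle. Their central result (theorem 2.3 of that paper) is that a certain computable weight is proper whatever drift and diffusion are chosen. The validity of their numerical algorithm (their theorem 3.6) is deduced from it. Their derivation discretises the flow, inverts each step by a Taylor expansion, expands the Jacobian of the inverse and lets the step size vanish. To complete it one must deal with steps which are not bijections, and justify taking the limit inside an expectation. \citet{Li2017} avoid the first difficulty by redesigning the deterministic flow.

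A rigorous proof may be assembled from the theory of stochastic flows. For sufficiently smooth coefficients the solution map is a diffeomorphism with an explicit Jacobian \citep[lemma 4.3.1]{Kunita1990}, and the ordinary change of variables formula applies. \citet{Hodgkinson2020} obtain the same formula from rough path theory. For Lipschitz coefficients one combines Kunita's homeomorphism theorem with weak differentiability \citep{Bouleau1989} and a change of variables for Sobolev maps; see \citet{Yamazaki2026} for a recent treatment. In each case the main work lies in showing that, almost surely, the solution map is regular and bijective. Closest in spirit to our approach is \citet[section 5]{Krylov2013}, who shortens the proof of bijectivity for smooth, compactly supported coefficients, using the sign of the Jacobian and the fact that distant points do not move.

A different route compares two solutions of a Fokker-Planck equation with a source term, as is done for related weights by \citet{Vaikuntanathan2008} and \citet{Albergo2024}. In the present setting this would call for a uniqueness theorem for degenerate parabolic equations.

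In this paper we show that neither bijectivity nor uniqueness is needed. \citet{Lax1999} proved the change of variables formula for every smooth map which is the identity outside a ball, invertible or not. We are therefore free to smooth the solution map by convolution, even though this may destroy injectivity. Removing the smoothing requires only differentiability in mean at one starting point at a time, which follows from Gronwall's inequality.

In section~\ref{sec:weights} we state the theorem and prove its two ingredients, which are combined in appendix~\ref{app:main}. Section~\ref{sec:gaussian} treats the Gaussian flow and its numerical integration, and section~\ref{sec:discussion} compares the proofs.

\section{Importance Weights for Particle Flows} \label{sec:weights}

Let the prior density $p$ and the likelihood $l$ be positive, twice continuously differentiable functions on $\real^d$, with $\int pl\,dx<\infty$. For $\lambda\in[0,1]$ define,
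\[
 \pi_\lambda=\frac{p\,l^\lambda}{K_\lambda}, \qquad K_\lambda=\int p\,l^\lambda\,dx, \qquad \Xi_\lambda=\log\pi_\lambda, \qquad L=\log l .
\]
A particle starts from $x_0\sim p$ and is driven by an independent Brownian motion $\epsilon$,
\begin{equation} \label{eq:sde}
 dx_\lambda=\zeta_\lambda(x_\lambda)\,d\lambda+\eta_\lambda(x_\lambda)\,d\epsilon_\lambda .
\end{equation}
Throughout, $\zeta$ and $\eta$ are Borel in $(\lambda,x)$ and differentiable in $x$, and they and their derivatives are bounded on bounded subsets of $[0,1]\times\real^d$. The derivatives need not be continuous. Equation \eqref{eq:sde} then has a unique solution up to a possible explosion time.

\subsection{Proper Weighting}

The weight of \citet{Bunch2014} is $w_\lambda=\exp(W_\lambda)$, where $W_0=0$ and,
\begin{align}
 dW_\lambda={}&\Big\{L-\E_{\pi_\lambda}[L]+\nabla\Xi_\lambda^T\zeta_\lambda+\half\trace\big[\eta_\lambda\eta_\lambda^T\nabla^2\Xi_\lambda\big]\Big\}d\lambda+\nabla\Xi_\lambda^T\eta_\lambda\,d\epsilon_\lambda \nonumber\\
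 &+\Big\{\sum_i\frac{\partial\zeta_{\lambda,i}}{\partial x_i}-\half\sum_{ijk}\frac{\partial\eta_{\lambda,ik}}{\partial x_j}\frac{\partial\eta_{\lambda,jk}}{\partial x_i}\Big\}d\lambda+\sum_{ik}\frac{\partial\eta_{\lambda,ik}}{\partial x_i}\,d\epsilon^k_\lambda , \label{eq:weight}
\end{align}
with all functions evaluated at $x_\lambda$. A particle which has exploded is given weight zero. We call the particle \emph{properly weighted} if $\E[w_\lambda\phi(x_\lambda)]=\int\pi_\lambda\phi\,dx$ for every Borel $\phi\ge0$. Consistency of the importance sampler then follows from the law of large numbers.

\begin{theorem} \label{theo:main}
For every $\lambda\in[0,1]$ and Borel $\phi\ge0$,
\begin{equation} \label{eq:main}
 \E\big[w_\lambda\phi(x_\lambda)\,\big|\,\epsilon\big]\le\int\pi_\lambda\phi\,dx \qquad\text{almost surely.}
\end{equation}
If $\zeta$ and $\eta$ have bounded derivatives then equality holds, and so the particle is properly weighted. The proof is in appendix~\ref{app:main}.
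\end{theorem}

The original statement mentions only differentiability. Its proof, however, is conducted for an It\={o} diffusion with reference to \citet{Oksendal2003}, whose definition includes a global Lipschitz condition. For differentiable coefficients this is exactly our hypothesis of bounded derivatives.

Some such condition is unavoidable. Take $d=1$, $\eta=0$ and $\zeta(x)=-x^3$. Then $x_\lambda=x_0(1+2\lambda x_0^2)^{-1/2}$ satisfies $|x_\lambda|<(2\lambda)^{-1/2}$ for $\lambda>0$. Since $\pi_\lambda$ is positive everywhere, no weights at all can be proper. For unbounded derivatives, \eqref{eq:main} shows that the measure $\phi\mapsto\E[w_\lambda\phi(x_\lambda)]$ lies below $\pi_\lambda$. Hence the particle is properly weighted if and only if $\E[w_\lambda]=1$.

\subsection{Weights as Determinants}

It is convenient to treat drift and diffusion together. Put $\epsilon^0_\lambda=\lambda$ and $\sigma_0(\lambda,\cdot)=\zeta_\lambda$, and for $k\ge1$ let $\sigma_k(\lambda,\cdot)$ be the $k$th column of $\eta_\lambda$. A prime denotes the Jacobian matrix with respect to $x$. For each fixed starting point $x$, define $X_\lambda(x)$ and the matrix $A_\lambda(x)$ by,
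\begin{equation} \label{eq:pair}
 dX_\lambda=\sum_{k\ge0}\sigma_k(\lambda,X_\lambda)\,d\epsilon^k_\lambda, \qquad dA_\lambda=\sum_{k\ge0}B_kA_\lambda\,d\epsilon^k_\lambda, \qquad B_k=\sigma_k'(\lambda,X_\lambda),
\end{equation}
with $X_0=x$ and $A_0=I$. As usual we take versions which are jointly measurable in $x$ and the Brownian path, so that $x_\lambda=X_\lambda(x_0)$. The following is the classical Liouville calculation. It rests on the determinant expansion which \citet{Bunch2014} apply to a single step.

\begin{proposition} \label{prop:liouville}
Before explosion, $J_\lambda=\det A_\lambda$ is positive and,
\begin{equation} \label{eq:ratio}
 w_\lambda=\frac{\pi_\lambda(X_\lambda(x_0))\,J_\lambda(x_0)}{p(x_0)} .
\end{equation}
\end{proposition}

\begin{proof}
For any square matrices $A$ and $B$,
\[
 \det(A+BA)=\det A\,\Big\{1+\trace[B]+\half\big(\trace[B]^2-\trace[B^2]\big)+\mathcal{O}(|B|^3)\Big\} .
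\]
It\={o}'s formula for the polynomial $\det$ therefore gives,
\[
 dJ_\lambda=J_\lambda\Big\{\sum_{k\ge0}\trace[B_k]\,d\epsilon^k_\lambda+\half\sum_{k\ge1}\big(\trace[B_k]^2-\trace[B_k^2]\big)d\lambda\Big\} .
\]
The solution of this scalar linear equation is positive, with,
\[
 d\log J_\lambda=\sum_{k\ge0}\trace[B_k]\,d\epsilon^k_\lambda-\half\sum_{k\ge1}\trace[B_k^2]\,d\lambda .
\]
This is the second line of \eqref{eq:weight}. Next, $\log K_\lambda$ is convex and continuous on $[0,1]$, and so is the integral of its derivative $\E_{\pi_\lambda}[L]$. By It\={o}'s formula the first line of \eqref{eq:weight} is thus the differential of $\Xi_\lambda(x_\lambda)$. Adding the two and using $\pi_0=p$ gives \eqref{eq:ratio}.
\end{proof}

\subsection{Change of Variables without an Inverse}

The second ingredient is due to \citet{Lax1999}. The proof by differential forms follows \citet{Taylor2002}.

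\begin{proposition} \label{prop:lax}
Let $F:\real^d\to\real^d$ be smooth, with $F(x)=x$ outside a bounded set. Then for all $f\in C_c^\infty(\real^d)$,
\[
 \int f(F(x))\det F'(x)\,dx=\int f(x)\,dx .
\]
\end{proposition}

\begin{proof}
Let $g(x)=\int_{-\infty}^{x_1}f(u,x_2,\dots,x_d)\,du$ and $\alpha=g\,dx_2\wedge\dots\wedge dx_d$, so that $d\alpha=f\,dx$. Choose a ball $S$ whose interior contains the supports of $f$ and of $F(x)-x$. Both integrands vanish outside $S$, and by Stokes' theorem,
\[
 \int_S F^*d\alpha=\int_{\partial S}F^*\alpha=\int_{\partial S}\alpha=\int_S d\alpha . \qedhere
\]
\end{proof}

In \eqref{eq:ratio} the factor $1/p(x_0)$ cancels the density of $x_0$. Theorem~\ref{theo:main} therefore amounts to proposition~\ref{prop:lax} with $X_\lambda$ and $A_\lambda$ in place of $F$ and $F'$. Appendix~\ref{app:main} makes this substitution by taking $F$ to be a local average of $X_\lambda$.

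\section{Application to Gaussian Flows} \label{sec:gaussian}

\subsection{The Approximate Gaussian Flow}

The algorithm of \citet{Bunch2014} is designed for the following class of models.

\begin{model} \label{mod:gaussian}
The prior is $p(x)=\mathcal{N}(x\,|\,m_0,P_0)$ and the likelihood is $l(x)=\mathcal{N}(y\,|\,\psi(x),R)$, where $P_0$ and $R$ are positive definite and $\psi$ is twice continuously differentiable.
\end{model}

Write $H=\psi'(x)$ and $e=y-\psi(x)$. Linearising at $x$ gives the moments,
\[
 P_\lambda=\big(P_0^{-1}+\lambda H^TR^{-1}H\big)^{-1}, \qquad m_\lambda=P_\lambda\big[P_0^{-1}m_0+\lambda H^TR^{-1}(e+Hx)\big] .
\]
With $v=x-m_\lambda$ and a parameter $\gamma\ge0$, their flow is,
\begin{equation} \label{eq:gaussian}
 \zeta_\lambda(x)=P_\lambda H^TR^{-1}\big(e+\half Hv\big)-\half\gamma v, \qquad \eta_\lambda(x)=\gamma^{1/2}P_\lambda^{1/2} .
\end{equation}
The drift is affine in $(x,e)$, and all remaining dependence is through smooth functions of $(\lambda,H)$. The derivatives of \eqref{eq:gaussian} are therefore bounded whenever $|\psi'(x)|+(1+|x|)|\psi''(x)|$ is bounded.

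\subsection{Numerical Integration}

A numerical step from $s$ to $t$ moves a particle at $x$ to,
\begin{equation} \label{eq:step}
 T_{s,t}(x)=m_t+\exp\{-\half\gamma(t-s)\}\big(P_tP_s^{-1}\big)^{1/2}(x-m_s)+c_{t-s}P_t^{1/2}(\epsilon_t-\epsilon_s),
\end{equation}
where $c_u=[(1-\exp\{-\gamma u\})/u]^{1/2}$, the square roots are principal, and every moment is linearised at $x$. The weight is multiplied by,
\begin{equation} \label{eq:stepweight}
 \frac{\pi_t(T_{s,t}(x))}{\pi_s(x)}\,\big|\det T_{s,t}'(x)\big| .
\end{equation}

\begin{theorem} \label{theo:numerical}
For model~\ref{mod:gaussian}, suppose either that $\gamma=0$ or that \eqref{eq:gaussian} has bounded derivatives. Starting from $(x_0,1)$, apply \eqref{eq:step} and \eqref{eq:stepweight} on a deterministic grid of $[0,\lambda]$ with largest step $h$. As $h\to0$, the final state and weight converge in probability to $(x_\lambda,w_\lambda)$, and this limit is properly weighted. The proof is in appendix~\ref{app:numerical}.
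\end{theorem}

In particular, the deterministic flow, which \citet{Bunch2014} recommend for ordinary use, needs no growth condition on $\psi$.

\section{Discussion and Conclusions} \label{sec:discussion}

We have obtained the proper weighting theorem from one determinant identity and one use of Stokes' theorem. The rest of the proof uses only the basic existence theory for stochastic differential equations, It\={o}'s formula, and the Burkholder-Davis-Gundy and Gronwall inequalities. The ingredients are classical, and for Lipschitz coefficients the identity itself also follows from the flow theory cited in the introduction. Our contribution is the shorter route, which differs from the earlier ones as follows.
\begin{itemize}
 \item Compared with \citet{Bunch2014}, the proof of theorem~\ref{theo:main} has no time grid, no inverse step and no remainders to accumulate over steps. We keep their idea of holding the Brownian path fixed.
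 \item Compared with the theory of stochastic flows, we never show that $x\mapsto X_\lambda(x)$ is injective, surjective or even continuous. Kolmogorov's criterion, negative moments for pairs of particles, rough paths and Sobolev maps all drop out.
 \item Compared with the Fokker-Planck route, no partial differential equation is solved, and neither ellipticity nor second derivatives of $\eta$ are required.
\end{itemize}

Theorem~\ref{theo:numerical} has some limitations. It assumes that $\psi''$ is continuous, it does not treat adaptive grids, and it takes the limit in the step size before the limit in the number of particles. When $\gamma>0$ and the derivatives of the flow are unbounded, we have the inequality \eqref{eq:main} and the criterion $\E[w_\lambda]=1$, but we do not determine which observation functions satisfy that criterion.

\appendix

\section{Proper Weighting: Proof of theorem~\ref{theo:main}} \label{app:main}

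Fix $\lambda$ and write $X$, $A$, $J$ for the values at that time. After explosion $f(X)J$ is read as zero. We shall show that for each nonnegative $f\in C_c^\infty(\real^d)$,
\begin{equation} \label{eq:goal}
 \int f(X(x))J(x)\,dx\le\int f(x)\,dx \qquad\text{almost surely,}
\end{equation}
with equality if the derivatives are bounded.

This suffices. For an event $G$ determined by $\epsilon$, it says that the measure $f\mapsto\E[1_G\int f(X)J\,dx]$ is at most, or equal to, $\mathbb{P}(G)$ times Lebesgue measure on test functions. The same then holds for all Borel $f\ge0$. Taking $f=\pi_\lambda\phi$, proposition~\ref{prop:liouville} and the independence of $x_0$ identify this expectation as $\E[1_Gw_\lambda\phi(x_\lambda)]$, which gives the theorem.

We use one standard estimate. Let $dZ_s=\sum_{k\ge0}V_{k,s}\,d\epsilon^k_s$ with $Z_0$ deterministic, and put $Z_s^*=\sup_{u\le s}|Z_u|$. If $|V_{k,s}|\le\kappa Z_s^*+r_s$ for a constant $\kappa$, then for every $q\ge2$,
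\begin{equation} \label{eq:gronwall}
 \E\big[(Z_\lambda^*)^q\big]\le C\Big(|Z_0|^q+\E\int_0^\lambda r_s^q\,ds\Big),
\end{equation}
where $C$ depends only on $q$, $\kappa$ and the dimensions. To see this, stop $Z$ on leaving a ball, apply the Burkholder-Davis-Gundy and Gronwall inequalities, and let the ball grow.

\paragraph{Step 1: Difference quotients.}
Suppose that $|\sigma_k'|\le\kappa$. For $|z|\le1$ and $0<\delta\le1$, put,
\[
 Q_s=\frac{X_s(x+\delta z)-X_s(x)}{\delta} .
\]
By \eqref{eq:gronwall} with $r=0$, every moment of $Q_s$ and $A_s$ is bounded uniformly in $s$, $x$, $z$ and $\delta$. The process $Z_s=Q_s-A_sz$ starts from zero and has integrands $B_kZ_s+r_{k,s}$, where,
\[
 r_{k,s}=\frac{\sigma_k(s,X_s+\delta Q_s)-\sigma_k(s,X_s)}{\delta}-B_kQ_s, \qquad |r_{k,s}|\le2\kappa|Q_s| .
\]
For fixed $s$, the point $X_s=X_s(x)$ does not depend on $\delta$ and $Q_s$ is bounded in probability. Differentiability at $X_s$ thus gives $r_{k,s}\to0$ in probability as $\delta\to0$. The uniform moment bounds then give $\E\int_0^\lambda|r_{k,s}|^q\,ds\to0$, so by \eqref{eq:gronwall},
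\begin{equation} \label{eq:quotient}
 Q_\lambda\to Az \qquad\text{in every } L^q(\mathbb{P}),\text{ for each } x \text{ and } z .
\end{equation}
This is the familiar argument for differentiability in mean \citep{Gikhman1972}.

\paragraph{Step 2: Averaging.}
Suppose in addition that the coefficients vanish outside a fixed ball. Then $X(x)=x$ outside this ball, and $\E|X(x)-x|$ is bounded, so $X$ is almost surely locally integrable. Let $\rho$ be a smooth, even probability density supported in the unit ball, and define,
\[
 F_\delta(x)=\int X(x+\delta z)\rho(z)\,dz .
\]
Almost surely this map is smooth, and it is the identity outside a ball which does not depend on $\delta$. By proposition~\ref{prop:lax},
\begin{equation} \label{eq:smoothed}
 \int f(F_\delta(x))\det F_\delta'(x)\,dx=\int f(x)\,dx .
\end{equation}
Differentiation of the convolution gives $F_\delta'(x)=-\delta^{-1}\int X(x+\delta z)\nabla\rho(z)^Tdz$. Since $\int\nabla\rho\,dz=0$ and $\int z\nabla\rho^Tdz=-I$,
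\[
 F_\delta(x)-X(x)=\delta\int Q_\lambda\,\rho(z)\,dz, \qquad F_\delta'(x)-A(x)=-\int(Q_\lambda-Az)\nabla\rho(z)^Tdz .
\]
By step 1, both differences tend to zero in every $L^q(\mathbb{P})$, with norms bounded uniformly in $x$ and $\delta$. By H\"older's inequality, the left-hand integrand of \eqref{eq:smoothed} converges to $f(X(x))J(x)$ in $L^1(\mathbb{P})$, boundedly in $x$. Both vanish outside a fixed ball, so dominated convergence gives \eqref{eq:goal} with equality.

\paragraph{Step 3: Removing the cut-off.}
For general coefficients, take a smooth, compactly supported $\chi$ equal to $1$ on the unit ball. Let $X^n$ and $J^n$ correspond to the coefficients $\chi(x/n)\sigma_k(s,x)$. Step 2 applies to these, so,
\begin{equation} \label{eq:cutoff}
 \int f(X^n(x))J^n(x)\,dx=\int f(x)\,dx \qquad\text{almost surely.}
\end{equation}
For each $x$, a path which has not exploded by time $\lambda$ is bounded, and on it $(X^n,J^n)=(X,J)$ for all large $n$. On the remaining paths $f(X^n)J^n\ge0=f(X)J$. Fubini's theorem and Fatou's lemma now give the inequality \eqref{eq:goal}.

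Finally, suppose that the derivatives are bounded. There is then no explosion, and the cut-off coefficients have Lipschitz and linear growth constants independent of $n$. By \eqref{eq:gronwall} applied to $A$, the norms $\|J^n(x)\|_4$ are bounded uniformly in $n$ and $x$. For $\Gamma(x)=(1+|x|^2)^{-2d-2}$, linear growth bounds the It\={o} drift of $\Gamma(X^n_s)$ by $C\,\Gamma(X^n_s)$, and so $\E[\Gamma(X^n(x))]\le C\,\Gamma(x)$. Since $f^4\le C\,\Gamma$,
\[
 \|f(X^n(x))J^n(x)\|_2\le\|f(X^n(x))\|_4\,\|J^n(x)\|_4\le C(1+|x|^2)^{-(d+1)/2} .
\]
This gives uniform integrability for each $x$, together with a bound which is integrable in $x$. Letting $n\to\infty$ in the expectation of \eqref{eq:cutoff}, we find that the two sides of \eqref{eq:goal} have the same mean. They are therefore equal almost surely. \qed

\section{Numerical Integration: Proof of theorem~\ref{theo:numerical}} \label{app:numerical}

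\paragraph{The limit is properly weighted.}
With bounded derivatives, there is no explosion and theorem~\ref{theo:main} applies. Suppose instead that $\gamma=0$. Write $|u|_R^2=u^TR^{-1}u$, similarly for $P_0$, and put,
\[
 U_\lambda(x)=|x-m_0|_{P_0}^2+\lambda|y-\psi(x)|_R^2 .
\]
The definition of $m_\lambda$ gives $\nabla U_\lambda=2P_\lambda^{-1}v$. Along a trajectory of \eqref{eq:gaussian},
\[
 \frac{dU_\lambda}{d\lambda}=|e|_R^2+2v^TH^TR^{-1}\big(e+\half Hv\big)=|e+Hv|_R^2 .
\]
The quadratic $u\mapsto|u-m_0|_{P_0}^2+\lambda|e+H(x-u)|_R^2$ is minimised at $u=m_\lambda$ and equals $U_\lambda(x)$ at $u=x$. Hence $\lambda|e+Hv|_R^2\le U_\lambda$.

It follows that along trajectories $U_\lambda$ is nondecreasing and $U_\lambda/\lambda$ is nonincreasing. Since $U_\lambda\ge|x-m_0|_{P_0}^2$, a local solution cannot escape to infinity in either direction of pseudo-time. The drift is continuously differentiable, so by the theory of ordinary differential equations $X_\lambda$ is a $C^1$ diffeomorphism of $\real^d$ with Jacobian $A_\lambda$. Proper weighting follows from \eqref{eq:ratio} and the ordinary change of variables formula.

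\paragraph{The scheme converges.}
Write \eqref{eq:step} in the form,
\[
 T_{s,t}(x)=x+\sum_{k\ge0}\hat\sigma_k(s,t,x)(\epsilon^k_t-\epsilon^k_s) .
\]
The noise-free part of \eqref{eq:step} is a smooth function of $(s,t,x,e,H)$, because $P_tP_s^{-1}$ has positive eigenvalues, and it equals $x$ when $t=s$. Its difference quotient $\hat\sigma_0$ is therefore smooth in the same variables. Also $c_u\to\gamma^{1/2}$ as $u\to0$. Thus every $\hat\sigma_k$ and $\hat\sigma_k'$ is continuous in $(s,t,x)$ up to $t=s$. With the linearisation point held fixed,
\[
 \frac{\partial m_\lambda}{\partial\lambda}=P_\lambda H^TR^{-1}(e+Hv), \qquad \frac{\partial P_\lambda}{\partial\lambda}=-P_\lambda H^TR^{-1}HP_\lambda,
\]
and differentiating \eqref{eq:step} in $t$ gives $\hat\sigma_0(s,s,x)=\zeta_s(x)$. Hence $\hat\sigma_k(s,s,x)=\sigma_k(s,x)$ for all $k$.

Fix $x_0=x$. Let $\hat X$ be the numerical solution and $\hat A$ the product of the step Jacobians. Interpolate both for $u$ in a grid interval $[s,t)$ by,
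\[
 d\hat X_u=\sum_{k\ge0}\hat\sigma_k(s,t,\hat X_s)\,d\epsilon^k_u, \qquad d\hat A_u=\sum_{k\ge0}\hat\sigma_k'(s,t,\hat X_s)\hat A_s\,d\epsilon^k_u .
\]
First multiply all the coefficients by $\chi(\cdot/n)$, so that they and their derivatives are bounded and uniformly continuous. Estimate \eqref{eq:gronwall} applies to $\hat X-X$ and to $\hat A-A$, with respective remainders,
\[
 \sum_k\big|\hat\sigma_k(s,t,X_s)-\sigma_k(u,X_u)\big|, \qquad \sum_k\big|\hat\sigma_k'(s,t,\hat X_s)A_s-\sigma_k'(u,X_u)A_u\big| .
\]
The first is bounded and tends to zero with $h$, so $\sup_u|\hat X_u-X_u|\to0$ in $L^2$. The second then tends to zero in probability and is at most $C\sup_u|A_u|$, so $\hat A_\lambda\to A_\lambda$ in $L^2$.

The cut-off changes nothing on the event that $\sup_u|X_u|\le n-2$ and the cut-off scheme stays within distance $1$ of $X$. As there is no explosion, the probability of this event tends to $1$ when $h\to0$ and then $n\to\infty$. Hence $(\hat X_\lambda,\hat A_\lambda)\to(X_\lambda,A_\lambda)$ in probability for the original coefficients as well.

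The factors \eqref{eq:stepweight} telescope to $\pi_\lambda(\hat X_\lambda)|\det\hat A_\lambda|/p(x)$. By proposition~\ref{prop:liouville} this converges in probability to $w_\lambda$. Averaging over $x_0$ completes the proof. \qed

\end{document}
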